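\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\mh}{\widehat{\mathbf{m}}}
\newcommand{\tb}{\tilde\beta}
\newcommand{\tI}{\tilde I}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Tuned shrinkage in logistic regression lowers the true\\ mean squared error of Firth's correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Firth's correction (FC) and ridge regression (RR) both give finite logistic regression coefficients in separated data. \v{S}inkovec, Geroldinger, Heinze and Blagus proposed $B$-tuning, which minimizes a plug-in approximation to the mean squared error (MSE) of RR, and proved that it selects a positive tuning parameter. We first determine the smallest value that it can select, for any penalty matrix. We then pass from the approximation to the true finite-sample MSE. When the Fisher information is the penalty matrix, the FC estimate is divided by $1+\lambda$. For $N$ observations and $p$ coefficients we prove, under a leverage condition, that every $0<\lambda\le4.5/N$ lowers the true MSE of FC for all linear combinations of the coefficients at once. This range involves neither the coefficients nor the covariates. In regular designs the condition holds if $p^2/N$ is below a constant. Examples show that the order $p\asymp\sqrt N$ cannot be improved and that the limiting value of the constant $4.5$ is $4.553\ldots$. Finally, we show that the data-dependent $B$-tuned parameter also lowers the true risk of FC, for information-weighted loss as soon as $p\ge5$.
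\end{abstract}

\noindent\textbf{\textit{Keywords:}} Logistic regression; Firth's correction; Ridge regression; Shrinkage; Tuning; Finite-sample risk.

\section{Introduction}

The coefficients of a logistic regression model are reported as log odds ratios, and their accuracy is naturally judged by the mean squared error (MSE). For maximum likelihood (ML) this quantity is not finite at any sample size, because the outcomes are \textit{separated} by the covariates with positive probability \cite{Albert}. Firth's correction (FC) \cite{Firth,Heinze} has finite estimates for every outcome and removes the leading term of the bias. It is therefore the benchmark that another estimator has to beat.

\v{S}inkovec et al.\ \cite{SGHB} asked whether tuned ridge regression (RR) can do so. Their criterion, called $B$-tuning, inserts the FC estimate into an approximation to the MSE matrix of RR \cite{Cessie} and minimizes a weighted trace. Their Theorem 1 states that the minimum is at a positive tuning parameter for every non-zero positive semi-definite weight matrix. It does not say how large this parameter is. It also does not concern the true MSE, which they compared with that of FC by simulation, with results in both directions.

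The theorem descends from those of Hoerl and Kennard \cite{HK} and Theobald \cite{Theobald} for the linear model. The most general version we know for nonlinear models is due to Iwasawa \cite{Iwasawa}. He shows that a small generalized ridge penalty improves a first-order approximation to the MSE matrix of ML in fixed dimension, and he gives a risk-consistent tuning rule. His range of improving penalties depends on the unknown parameter, and he notes that a uniform range is not guaranteed. Blagus and Goeman \cite{BG} compare RR with ML for a categorical covariate. Ghosh and Sinha \cite{GS} prove second-order inadmissibility of ML in a one-parameter logistic model, and Hansen \cite{Hansen} shows that Stein shrinkage lowers the local asymptotic risk of ML. None of these results gives a finite-sample comparison with FC in a general design.

Here we strengthen the theorem of \cite{SGHB} in three steps. Theorem \ref{th1} replaces positivity by the exact smallest tuned value. Theorem \ref{th2}, our main result, replaces the estimated MSE matrix by the true one and the reference ML by FC, with a range of tuning parameters that is known before the data are seen. Theorem \ref{th3} proves a true improvement over FC when the parameter is itself selected by $B$-tuning. The last two theorems use the Fisher information as the penalty matrix. We show that Theorem \ref{th2} has no counterpart for the ordinary ridge penalty.

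The next section defines the estimators and states the theorems. Examples then show which of their features cannot be improved, and we close with a discussion. All proofs are in Additional file 1.

\section{Methods}

Let $y_1,\ldots,y_N$ be independent binary outcomes with event probabilities $\pi(x_i^T\beta)$, where $\pi(t)=1/(1+e^{-t})$. The vectors $x_i$ are fixed and span $\mathbb R^p$. With an intercept and $K$ covariates, $p=K+1$. We write $l(\beta)$ for the log-likelihood, $w=\pi(1-\pi)$, and
$$I(\beta)=\sum_{i=1}^N w(x_i^T\beta)\,x_ix_i^T$$
for the Fisher information. The identity matrix is $\bI$, and $Q_1\succeq Q_2$ means that $Q_1-Q_2$ is positive semi-definite.

\subsection{Firth's correction}

The FC estimate $\tb$ maximizes $l(\beta)+\frac12\log\det I(\beta)$. A finite maximizer exists for every outcome when the $x_i$ span $\mathbb R^p$ \cite{KF,OT}. If there are several, any of them may be chosen. We put $\tI=I(\tb)$.

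\subsection{Ridge regression}

For a positive semi-definite matrix $\bP$, RR subtracts $\frac\lambda2\beta^T\bP\beta$ from the log-likelihood. The estimated second-order moment matrix is
\begin{equation}\label{mhat}
\mh(\lambda)=(\tI+\lambda\bP)^{-1}\bigl(\tI+\lambda^2\bP\tb\tb^T\bP\bigr)(\tI+\lambda\bP)^{-1},
\end{equation}
and $B$-tuning minimizes $\tr(\bB\mh(\lambda))$ for a positive semi-definite weight matrix $\bB$. The limit $\lambda=\infty$ is allowed. The theorem of \cite{SGHB} has $\bP=\bI$, while an unpenalized intercept corresponds to $\bP=\diag(0,1,\ldots,1)$. Formula \eqref{mhat} is the MSE matrix that one obtains for
\begin{equation}\label{lin}
\hat\beta^\lambda=(\tI+\lambda\bP)^{-1}\tI\tb
\end{equation}
by treating $\tI$ as fixed and $\tb$ as unbiased with covariance $\tI^{-1}$, and then substituting $\tb$ for $\beta$. Estimator \eqref{lin} is the logistic ridge estimator of Schaefer et al.\ \cite{Schaefer} with FC in place of ML.

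\subsubsection{The smallest value selected by $B$-tuning}

Put $\alpha_1=\tb^T\bP\tb$, $\alpha_2=\tb^T\bP\tI^{-1}\bP\tb$ and
$$\Psi(\lambda)=\lambda\left\{\alpha_1+\sqrt{(\alpha_1+\lambda\alpha_2)\;\tb^T\bP(\tI+\lambda\bP)^{-1}\tI\tb}\right\}.$$
We call a positive semi-definite $\bB$ \textit{informative} if $\bB\tI^{-1}\bP\neq0$. For any other $\bB$ the criterion is constant in $\lambda$. If $\bP$ is nonsingular, every non-zero $\bB$ is informative.

\begin{theorem}\label{th1}
Let $\tb$ be any finite estimate with $\bP\tb\ne0$. The equation $\Psi(\lambda)=2$ has a unique root $\lambda_0>0$, and the following hold.
\begin{itemize}
\item[(i)] For every informative $\bB$, $\tr(\bB\mh(\lambda))$ is strictly decreasing on $[0,\lambda_0]$. Thus all its local minimizers are at least $\lambda_0$.
\item[(ii)] For some informative $\bB$ of rank one, $\lambda_0$ is the unique global minimizer on $[0,\infty]$.
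\item[(iii)] $\min\bigl\{(2\alpha_1)^{-1},\,(2/(\alpha_1\alpha_2))^{1/3}\bigr\}\le\lambda_0\le1/\alpha_1$.
\end{itemize}
If $\bP\tb=0$, the criterion is strictly decreasing on $[0,\infty)$ for every informative $\bB$.
\end{theorem}

So $\lambda_0$ is the best lower bound, valid for all weight matrices, in every single data set. Related work for the linear model compares the MSE matrix of a ridge estimator with that of least squares \cite{Obenchain} or of a second given ridge estimator \cite{IT}. Part (ii) needs more than a vanishing derivative, since rank-one criteria can have several local minima \cite{HH}.

\subsubsection{True mean squared error at a fixed tuning parameter}

From now on $\tb$ is the FC estimate and $\bP=\tI$. Then \eqref{lin} becomes
\begin{equation}\label{est}
\hat\beta^\lambda=\frac{\tb}{1+\lambda},
\end{equation}
which is uniform shrinkage \cite{MW,Copas} applied to FC. It is finite under separation and needs no standardization of the covariates.

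\begin{remark}
Estimator \eqref{est} is also the exact maximizer of a ridge-penalized log-likelihood. Let $\tilde\eta_i=x_i^T\tb$, $\hat\eta_i=\tilde\eta_i/(1+\lambda)$ and $h_i=w(\tilde\eta_i)x_i^T\tI^{-1}x_i$. Choose $\omega_i\ge0$ with $\omega_i\hat\eta_i=h_i\{\pi(\tilde\eta_i)-\frac12\}+\pi(\tilde\eta_i)-\pi(\hat\eta_i)$. The function $l(\beta)-\frac12\sum_i\omega_i(x_i^T\beta)^2$ is strictly concave. Its gradient at $\hat\beta^\lambda$ equals the FC score at $\tb$, which is zero.
\end{remark}

For this penalty Theorem \ref{th1} gives $\lambda_0=1/(\tb^T\tI\tb)$. In contrast to the linear model, the denominator is bounded. For all $\beta$ and all covariates,
\begin{equation}\label{kappa}
\beta^TI(\beta)\beta=\sum_{i=1}^N(x_i^T\beta)^2w(x_i^T\beta)\le\kappa N,
\qquad \kappa=\max_t t^2w(t)=0.4392\ldots.
\end{equation}
Hence $B$-tuning never selects a value below $1/(\kappa N)$, even under complete separation. The next theorem shows that shrinkage of this size gives a real gain. Let
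$$\bM(\lambda)=\E\bigl\{(\hat\beta^\lambda-\beta)(\hat\beta^\lambda-\beta)^T\bigr\},$$
where the expectation runs over all $2^N$ outcomes, separated or not. Thus $\bM(0)$ is the true MSE matrix of FC. At the true $\beta$ define
$$\rho^2=\max_i x_i^TI(\beta)^{-1}x_i,\qquad q=\beta^TI(\beta)\beta\le\kappa N.$$

\begin{theorem}\label{th2}
There are absolute constants $C\ge1$ and $c>0$ with the following properties. If $p\rho^2\le1/128$ and $\varepsilon=C(\rho+\rho^3\sqrt{pq})\le1$, then for every $\lambda>0$
\begin{equation}\label{main}
\bM(0)-\bM(\lambda)\succeq\frac{\lambda}{(1+\lambda)^2}\Bigl\{(1-\varepsilon)(2+\lambda)I(\beta)^{-1}-\lambda\beta\beta^T\Bigr\}.
\end{equation}
In particular, if
\begin{equation}\label{cond}
p\rho^2\le c\qquad\text{and}\qquad pq\rho^6\le c,
\end{equation}
then $\tr(\bB\bM(\lambda))<\tr(\bB\bM(0))$ for every $0<\lambda\le4.5/N$ and every non-zero positive semi-definite $\bB$.
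\end{theorem}

With $\varepsilon=0$ and $\tb$ in place of $\beta$, the right side of \eqref{main} is exactly $\mh(0)-\mh(\lambda)$. The identity on which the argument of \cite{SGHB,Theobald} rests therefore carries over to the true MSE as an inequality, at the price of a factor $1-\varepsilon$.

Call the model \textit{regular with constant $A$} if $\rho^2\le Ap/N$. This is the case when the linear predictors are bounded and the ordinary leverages are at most a constant times their mean $p/N$. Then $p\rho^2\le Ap^2/N$ and $pq\rho^6\le\kappa A^3(p^2/N)^2$, so \eqref{cond} holds whenever
\begin{equation}\label{dim}
p^2\le c_AN,
\end{equation}
where $c_A>0$ depends only on $A$. No bound on the correlation between covariates is needed, since $\rho$ and $q$ are invariant under linear reparametrization.

\subsubsection{True risk after $B$-tuning}

For one given $\bB$, stronger shrinkage can be worthwhile. With $\bP=\tI$ the criterion equals $\{\tr(\bB\tI^{-1})+\lambda^2\tb^T\bB\tb\}/(1+\lambda)^2$, and its minimizer is
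$$\hat\lambda=\tr(\bB\tI^{-1})\big/\,\tb^T\bB\tb .$$
If the denominator vanishes, $\hat\lambda=\infty$ and the estimate is zero. Let $R(\hat\beta)=\E\{(\hat\beta-\beta)^T\bB(\hat\beta-\beta)\}$ be the true risk, which includes the variability caused by tuning. We consider two cases:
\begin{itemize}
\item[(a)] $\bB$ is a fixed non-zero positive semi-definite matrix;
\item[(b)] tuning uses $\bB=\tI$, so that $\hat\lambda=p/(\tb^T\tI\tb)$, and the risk uses $\bB=I(\beta)$.
\end{itemize}
Scale the matrix in the risk so that the largest eigenvalue of $\bB I(\beta)^{-1}$ is one. This does not change $\hat\lambda$. Put $r=\tr(\bB I(\beta)^{-1})$, the effective number of coefficients in the loss, and $q_B=\beta^T\bB\beta\le q$. Let $\delta=\rho/\sqrt r$ in case (a). In case (b), where $r=p$ and $q_B=q$, let $\delta=\rho^2$.

\begin{theorem}\label{th3}
There is an absolute constant $C\ge1$ such that, in both cases, if $p\rho^2\le1/128$, $r\ge4$ and $\varepsilon'=C(\rho+\delta\sqrt{q_B}/r)\le1$, then
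$$R(\tb)-R(\hat\beta^{\hat\lambda})\ \ge\ \frac{r^2}{2r+q_B}\Bigl(1-\frac4r-\varepsilon'\Bigr).$$
\end{theorem}

In a regular model $\delta\sqrt{q_B}/r$ is at most $\sqrt{Ap/r^3}$ in case (a) and at most $A/\sqrt N$ in case (b). Under \eqref{dim} with $c_A$ small enough, $B$-tuning therefore improves strictly on FC if $r\ge C_Ap^{1/3}$ in case (a), where $C_A$ depends only on $A$, and if $p\ge5$ in case (b). For comparison, the criterion evaluated at the true $\beta$ promises a gain of $r^2/(r+q_B)$ at its minimum. The theorem guarantees at least $\frac12(1-4/r-\varepsilon')$ times this gain.

\section{Examples}

We first test Theorem \ref{th2} in the saturated model with $p$ groups, where $x_i$ indicates the group of subject $i$ and $\beta_k$ is the log-odds in group $k$. We say that \textit{shrinkage fails} if some linear combination of the coefficients has larger true MSE under \eqref{est} than under FC for every $\lambda>0$.

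\begin{proposition}\label{pr1}
The following statements hold for all sufficiently large $n$.
\begin{itemize}
\item[(i)] Take $100n$ groups of size $n$, half with log-odds $1$ and half with log-odds $2$. The model is regular with $A=10$ and has $p=10\sqrt N$, and shrinkage fails.
\item[(ii)] Take two groups of sizes $n$ and $900n^3$, both with log-odds $1$. Then $p\rho^2\to0$ and $pq\rho^6$ stays bounded, and shrinkage fails.
\item[(iii)] Take one group of size $N=n$ whose log-odds attain the maximum in \eqref{kappa}, and fix $v>2/\kappa=4.553\ldots$. Then \eqref{cond} holds and $\bM(v/N)>\bM(0)$.
\item[(iv)] Take $n$ subjects with $x_i=(1,0)^T$ and $n$ with $x_i=(0,h)^T$, and $\beta=(1,1/h)^T$. Then \eqref{cond} holds. If $h>0$ is small enough, then for every fixed $\lambda>0$ the maximizer of $l(\beta)-\frac\lambda2\beta^T\beta$ has larger true MSE than FC for one of the two coefficients.
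\end{itemize}
\end{proposition}

By (i), the range \eqref{dim} is optimal for Theorem \ref{th2} up to the constant. By (ii), the second condition in \eqref{cond} cannot be dropped. Inequality \eqref{main} allows any number below $2/\kappa$ in place of $4.5$ if $c$ is reduced, and (iii) excludes any number above it. Part (iv) is the reason for leaving the penalty $\bP=\bI$.

The cube root in Theorem \ref{th1}(iii) is also of the right order. For $\bP=\bI$, $\tI=\diag(h,1)$ and $\tb=(1,1)^T$ we have $\Psi(th^{1/3})\to t^{3/2}$ as $h\to0$. Hence $\lambda_0\sim(4h)^{1/3}$, although $1/\alpha_1=1/2$.

To see the size of the adjustment, consider the endometrial cancer data analyzed in \cite{SGHB}, where $N=79$. The value $\lambda=1/(\kappa N)=0.029$ multiplies all FC estimates by $0.972$, so the adjusted log odds ratio of neovascularization changes from $2.93$ to $2.85$. This only illustrates the computation. We do not claim that \eqref{cond} holds for these data.

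\section{Discussion}

A positive tuning parameter makes the estimates finite, but it does not by itself make them more accurate than FC. The difficulty is one of scale. For fixed $p$ and $\beta\ne0$ the gain from shrinkage is of order $N^{-2}$, and so are the terms that approximation \eqref{mhat} omits. We therefore bound the difference of the two risks directly. On typical outcomes this requires an expansion of FC to third order with explicit dependence on $p$. On the other outcomes FC may be very large, but the loss that uniform shrinkage can add there is bounded regardless of its size.

Several ideas come from earlier work. Eldar \cite{Eldar} showed how a linear bias can lower the Cram\'er--Rao bound at all parameter values, and Theorem \ref{th2} is a result of that kind for an estimator that is neither unbiased nor efficient. Theorem \ref{th3} is a James--Stein effect \cite{JS}, and its proof uses a Bernoulli version of Stein's identity \cite{Stein}. Our localization of FC uses the self-concordance argument of Bach \cite{Bach}. Finite-sample expansions of penalized likelihood estimators are developed in \cite{Spokoiny}, and the ratio $p^2/N$ is familiar from normal approximation of ML \cite{Portnoy}.

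The results have limits. We have not evaluated the absolute constants, and the conditions involve the true $\beta$. Theorems \ref{th2} and \ref{th3} thus do not certify an improvement in very sparse designs where separation is frequent. They concern estimator \eqref{est}, not the bootstrap-averaged ordinary ridge estimator simulated in \cite{SGHB}, and they do not address confidence intervals. Estimator \eqref{est} also shrinks the intercept. If $\bB$ gives the intercept zero weight, it can be refitted afterwards as in \cite{Puhr} without changing the risk.

\section{Conclusions}

The smallest tuning parameter that $B$-tuning can select is the root of an explicit scalar equation. With the information penalty, shrinkage lowers the true MSE of FC as well as the estimated one. In regular designs with $p^2/N$ small, any $0<\lambda\le4.5/N$ improves every linear combination of the coefficients, and the $B$-tuned value improves the information-weighted risk when $p\ge5$.

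\clearpage
\begin{flushleft}
\textbf{\LARGE Additional file 1: Proofs of the theoretical results}
\end{flushleft}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm and $\|X\|_k=(\E|X|^k)^{1/k}$. Constants $C$ are absolute and constants $C_k$ depend only on $k$. Their values may change from line to line.

\section{Proof of Theorem \ref{th1}}

The notation of this section is not used later. Choose a nonsingular $S$ with $S^T\tI S=\bI$ and $S^T\bP S=\diag(d_j)$, $d_j\ge0$. Put $\gamma=S^{-1}\tb$ and $f_j=f_j(\lambda)=1/(1+\lambda d_j)$. Then $\mh(\lambda)=S\mathbf n(\lambda)S^T$, where
$$\mathbf n(\lambda)=\diag(f_j^2)+bb^T,\qquad b_j=(1-f_j)\gamma_j.$$
Define $\Lambda=\diag\bigl((d_jf_j^3)^{1/2}\bigr)$, $\varphi_j=(d_j/f_j)^{1/2}\gamma_j$ and $\zeta_j=(d_jf_j)^{1/2}\gamma_j$. Since $f_j'=-d_jf_j^2$, $b=\lambda\Lambda\varphi$ and $b'=\Lambda\zeta$,
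\begin{equation}\label{deriv}
\mathbf n'(\lambda)=-\Lambda\bigl\{2\bI-\lambda(\varphi\zeta^T+\zeta\varphi^T)\bigr\}\Lambda .
\end{equation}
We have $\varphi^T\zeta=\alpha_1$, $|\varphi|^2=\alpha_1+\lambda\alpha_2$ and $|\zeta|^2=\tb^T\bP(\tI+\lambda\bP)^{-1}\tI\tb$. The largest eigenvalue of $\lambda(\varphi\zeta^T+\zeta\varphi^T)$ is therefore $\lambda(\varphi^T\zeta+|\varphi||\zeta|)=\Psi(\lambda)$. Both $\lambda|\varphi|^2$ and $\lambda|\zeta|^2$ are nondecreasing. If $\alpha_1>0$, it follows that $\Psi$ increases strictly and continuously from $0$ to $\infty$, so $\lambda_0$ exists and is unique. If $\bP\tb=0$, then $\Psi=0$.

\textit{Part (i).} When $\Psi(\lambda)<2$, the matrix in braces in \eqref{deriv} is positive definite. The derivative of the criterion is then negative unless $\Lambda S^T\bB S\Lambda=0$. This exception means $\bB S\diag(d_j)=0$, which is the same as $\bB\tI^{-1}\bP=0$, and in that case the derivative vanishes for all $\lambda$. This proves (i) and the last statement of the theorem.

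\textit{Part (ii).} Evaluate $\Lambda$, $\varphi$, $\zeta$ and $b$ at $\lambda_0$. Let $v=\varphi/|\varphi|+\zeta/|\zeta|$, which is non-zero because $\varphi^T\zeta>0$. Define $a$ by $\Lambda a=v$, with $a_j=0$ when $d_j=0$. The matrix $\bB=S^{-T}aa^TS^{-1}$ is informative, and its criterion is $F(f(\lambda))$ for the convex quadratic function
$$F(f)=\sum_ja_j^2f_j^2+\Bigl\{\sum_ja_j(1-f_j)\gamma_j\Bigr\}^2.$$
We have $a^Tb=\lambda_0v^T\varphi=\Psi(\lambda_0)/|\zeta|=2/|\zeta|$. Hence, at $f=f(\lambda_0)$,
$$d_jf_j^2\,\frac{\partial F}{\partial f_j}=2v_j^2-\frac{4v_j\zeta_j}{|\zeta|}=2e_j,
\qquad e_j=\frac{\varphi_j^2}{|\varphi|^2}-\frac{\zeta_j^2}{|\zeta|^2}.$$
The $e_j$ sum to zero. Define $d_*\ge0$ by $1+\lambda_0d_*=|\varphi|/|\zeta|$. As $\varphi_j=(1+\lambda_0d_j)\zeta_j$, we have $e_j\ge0$ for $d_j\ge d_*$ and $e_j\le0$ for $d_j\le d_*$. For any $\lambda\ge0$,
$$f_j(\lambda)-f_j(\lambda_0)=d_jf_j(\lambda_0)^2\,k(d_j),\qquad k(d)=(\lambda_0-\lambda)\frac{1+\lambda_0d}{1+\lambda d},$$
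and $k'(d)=(\lambda_0-\lambda)^2/(1+\lambda d)^2\ge0$. Expanding $F$ about $f(\lambda_0)$ and dropping one square gives
$$F(f(\lambda))-F(f(\lambda_0))\ge2\sum_je_j\{k(d_j)-k(d_*)\}+\sum_ja_j^2\{f_j(\lambda)-f_j(\lambda_0)\}^2.$$
Every term of the first sum is nonnegative. The second sum is positive for $\lambda\ne\lambda_0$ and has a positive limit as $\lambda\to\infty$.

\textit{Part (iii).} From $|\varphi||\zeta|\ge\alpha_1$ we get $\lambda_0\alpha_1\le1$. From $|\zeta|^2\le\alpha_1$ we get $(2-\lambda_0\alpha_1)^2\le\lambda_0^2\alpha_1(\alpha_1+\lambda_0\alpha_2)$, that is, $4\le4\lambda_0\alpha_1+\lambda_0^3\alpha_1\alpha_2$. One of the two terms on the right is at least $2$. \qed

\section{Formal derivation of an expansion for Firth's correction}

Assume $p\rho^2\le1/128$. We standardize by the true information:
$$z_i=I(\beta)^{-1/2}x_i,\qquad\theta=I(\beta)^{1/2}\beta,\qquad u=I(\beta)^{1/2}(\tb-\beta).$$
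Let $\eta_i=z_i^T\theta$, and let $\pi_i,w_i,w_i',w_i''$ be the values of $\pi,w,w',w''$ at $\eta_i$. Then
$$\sum_iw_iz_iz_i^T=\bI,\qquad\sum_iw_i|z_i|^2=p,\qquad|z_i|\le\rho,\qquad|\theta|^2=q.$$
Taking the inner product with a unit vector and using the Cauchy--Schwarz inequality gives, for any numbers $c_i$,
\begin{equation}\label{bessel}
\Bigl|\sum_iw_ic_iz_i\Bigr|^2\le\sum_iw_ic_i^2 .
\end{equation}
With $m=1-2\pi\in(-1,1)$ we have $w'=mw$, $w''=\frac12(3m^2-1)w$ and $w'''=m(3m^2-2)w$. Consequently
\begin{equation}\label{wbound}
|w'|,\ |w''|,\ |w'''|\le w,\qquad e^{-|t|}\le w(\eta+t)/w(\eta)\le e^{|t|}.
\end{equation}
Define the matrix $T[v]$ and the vectors $T[v,v']$ and $U[v]$ by
$$T[v]=\sum_iw_i'(z_i^Tv)z_iz_i^T,\qquad T[v,v']=T[v]v',\qquad U[v]=\sum_iw_i''(z_i^Tv)^3z_i .$$
The form $a^TT[v,v']$ is symmetric in its three arguments. For any matrix $Q$,
\begin{equation}\label{frob}
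\sum_iw_i(z_i^TQz_i)^2\le\rho^2\sum_iw_i|Qz_i|^2=\rho^2\|Q\|_F^2,\qquad\text{and}\qquad\|T[v]\|_F\le\rho|v|.
\end{equation}
The second bound follows from the first, which gives $|\tr(T[v]Q)|\le\rho|v|\,\|Q\|_F$.

Let $\xi_i=y_i-\pi_i$. The standardized score and the event on which we expand are
$$Z=\sum_i\xi_iz_i,\qquad G=\{\rho|Z|\le1/8\}.$$

\begin{lemma}\label{lem1}
For $k\ge2$, a fixed vector $a$ and a fixed symmetric matrix $Q$,
$$\|a^TZ\|_k\le C_k|a|,\qquad\|Z^TQZ-\tr Q\|_k\le C_k\|Q\|_F,\qquad\Pr(G^c)\le C_k\rho^k.$$
\end{lemma}

For a random scalar or vector $X$ and a non-random $b$, write $X=\cO(b)$ if $\|X1_G\|_k\le C_kb$ for every $k\ge2$. For families indexed by $i$ the constants do not depend on $i$. Such bounds can be multiplied, by H\"older's inequality, and summed with non-random weights, by Minkowski's inequality. In particular \eqref{bessel} gives
\begin{equation}\label{rule}
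c_i=\cO(\rho^j|z_i|)\ \text{for all }i\quad\Longrightarrow\quad\sum_iw_ic_iz_i=\cO(\rho^j\sqrt p).
\end{equation}
Put $\Delta=u-Z$, $s_i=z_i^TZ$, $t_i=z_i^Tu$, and let $H=\sum_iw(\eta_i+t_i)z_iz_i^T$ be the standardized version of $\tI$.

\begin{lemma}\label{lem2}
On $G$ we have $|t_i|\le\log(4/3)$ for all $i$ and $\frac43\bI\succeq H\succeq\frac34\bI$. For every fixed unit vector $a$,
\begin{align}
a^TH^{-1}a&=1-a^TT[u]a+\cO(\rho^2),\label{Hinv}\\
a^T\Delta&=\cO(\rho),\label{dir}\\
|\E(a^T\Delta\,1_G)|+|\E(a^Tu\,1_G)|&\le C\rho^3\sqrt p.\label{bias}
\end{align}
\end{lemma}

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem1}]
Rosenthal's inequality \cite{Rosenthal} states that independent centered variables satisfy
$$\E\Bigl|\sum_iX_i\Bigr|^k\le C_k\Bigl\{\Bigl(\sum_i\E X_i^2\Bigr)^{k/2}+\sum_i\E|X_i|^k\Bigr\}.$$
So $\|\sum_iX_i\|_k\le C_kb$ if $\sum_i\E X_i^2\le b^2$ and all $|X_i|\le b$. With $X_i=\xi_ia^Tz_i$ this is the first claim. Applying it to each row of $Q$ and using Minkowski's inequality for the sum of squares gives $\|QZ\|_k\le C_k\|Q\|_F$.

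Next,
$$Z^TQZ-\tr Q=\sum_i(\xi_i^2-w_i)z_i^TQz_i+\sum_{i\ne j}\xi_i\xi_jz_i^TQz_j .$$
As $\E\xi_i^4\le w_i$, \eqref{frob} shows that Rosenthal's bound applies to the first sum with $b=\|Q\|_F$. For the second we use decoupling \cite[Theorem 6.1.1 and Remark 6.1.3]{Vershynin}: for independent centered $\xi_i$ and an independent copy $\xi'$,
$$\Bigl\|\sum_{i\ne j}c_{ij}\xi_i\xi_j\Bigr\|_k\le4\Bigl\|\sum_{i,j}c_{ij}\xi_i\xi_j'\Bigr\|_k.$$
Here the right side is $4\|Z^TQZ'\|_k$ with $Z'$ an independent copy of $Z$. Conditioning on $Z'$ bounds it by $C_k\|QZ'\|_k\le C_k\|Q\|_F$.

On $G^c$ we have $|Z|^2-p\ge1/(128\rho^2)$. Markov's inequality with $Q=\bI$ gives $\Pr(G^c)\le C_k(\rho^2\sqrt p)^k\le C_k\rho^k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
\textit{Step 1: localization.} Every maximizer solves the FC score equation
\begin{equation}\label{score}
Z+g=\sum_i\{\pi(\eta_i+t_i)-\pi_i\}z_i,\qquad g=\frac12\sum_iw'(\eta_i+t_i)(z_i^TH^{-1}z_i)z_i .
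\end{equation}
Since $\sum_iw(\eta_i+t_i)z_i^TH^{-1}z_i=p$, we always have $|g|\le\rho p/2$. If $u\ne0$, take the inner product of \eqref{score} with $v=u/|u|$. By \eqref{wbound},
$$|Z|+\frac{\rho p}2\ge\int_0^{|u|}\sum_iw(\eta_i+xz_i^Tv)(z_i^Tv)^2\,dx\ge\frac{1-e^{-\rho|u|}}\rho .$$
On $G$ this gives $1-e^{-\rho|u|}\le1/4$, so $|t_i|\le\rho|u|\le\log(4/3)$. The bounds on $H$ follow from \eqref{wbound}. On $G$ we also have $|t_i+s_i|\le1/2$, and $w,|w'|,|w''|,|w'''|$ are at most $\frac43w_i$ between $\eta_i$ and $\eta_i+t_i$.

\textit{Step 2: a first bound.} As $\sum_iw_it_iz_i=u$, equation \eqref{score} reads
\begin{equation}\label{Delta}
\Delta=g-\sum_i\{\pi(\eta_i+t_i)-\pi_i-w_it_i\}z_i .
\end{equation}
On $G$ the term in braces is at most $\frac23w_it_i^2$ in absolute value, and \eqref{bessel} gives $|g|\le\frac89\rho\sqrt p$. Using \eqref{bessel} again, and $t_i^2=s_i^2+(t_i+s_i)z_i^T\Delta$,
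$$|\Delta|\le\rho\sqrt p+\frac23\Bigl(\sum_iw_it_i^4\Bigr)^{1/2}\le\rho\sqrt p+\frac23\Bigl(\sum_iw_is_i^4\Bigr)^{1/2}+\frac13|\Delta| .$$
Lemma \ref{lem1} gives $s_i=\cO(|z_i|)$ and hence $\sum_iw_is_i^4=\cO(\rho^2p)$. Thus $\Delta=\cO(\rho\sqrt p)=\cO(1)$. It follows that $t_i=\cO(|z_i|)$ and $u=\cO(\sqrt p)$.

\textit{Step 3: Taylor expansion.} Write $H-\bI=\sum_iw_id_iz_iz_i^T$, where
\begin{equation}\label{di}
w_id_i=w(\eta_i+t_i)-w_i=w_i't_i+\cO(w_i\rho^2),\qquad d_i=\cO(\rho).
\end{equation}
Then $a^T(H-\bI)a=a^TT[u]a+\cO(\rho^2)$, and $(H-\bI)a=\cO(\rho)$ by \eqref{bessel}. The identity $H^{-1}=\bI-(H-\bI)+(H-\bI)H^{-1}(H-\bI)$ now proves \eqref{Hinv}. Note also that $a^TT[u]a=\cO(\rho)$.

Apply \eqref{Hinv} in the direction of $z_i$ and multiply by $w'(\eta_i+t_i)=w_i'+w_i''t_i+\cO(w_i\rho^2)$. By \eqref{rule} we obtain $g=g_0+Lu+\cO(\rho^3\sqrt p)$, with the non-random vector and linear map
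$$g_0=\frac12\sum_iw_i'|z_i|^2z_i,\qquad Lv=\frac12\sum_i\bigl\{w_i''|z_i|^2z_i^Tv-w_i'z_i^TT[v]z_i\bigr\}z_i .$$
By \eqref{bessel} and \eqref{frob}, $|Lv|\le\rho^2|v|$. Expanding the braces in \eqref{Delta} to third order leaves remainders bounded by $w_it_i^4=\cO(w_i\rho^3|z_i|)$. Therefore
\begin{equation}\label{exp}
\Delta=g_0-\tfrac12T[u,u]+Lu-\tfrac16U[u]+\cO(\rho^3\sqrt p),
\end{equation}
where $Lu$ and $U[u]$ are $\cO(\rho^2\sqrt p)$.

\textit{Step 4: proof of \eqref{dir}.} Let $V=g_0-\frac12T[Z,Z]$. Then $a^TV=-\frac12(Z^TT[a]Z-\tr T[a])$ has mean zero, and $\|a^TV\|_k\le C_k\rho$ by Lemma \ref{lem1} and \eqref{frob}. For $W=\Delta-V$, expansion \eqref{exp} gives
$$W=-\tfrac12T[u+Z,V]-\tfrac12T[u+Z,W]+\cO(\rho^2\sqrt p).$$
The first term is $\cO(\rho^2\sqrt p)$ by \eqref{rule}, because $(t_i+s_i)z_i^TV=\cO(\rho^2|z_i|)$. On $G$ the second has norm at most $|W|/4$, by \eqref{bessel} and $|t_i+s_i|\le1/2$. Hence $W=\cO(\rho^2\sqrt p)=\cO(\rho)$, which proves \eqref{dir}. In particular $t_i-s_i=\cO(\rho|z_i|)$.

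\textit{Step 5: proof of \eqref{bias}.} In \eqref{exp} write
$$T[u,u]=T[Z,Z]+2T[Z,V]+2T[Z,W]+T[\Delta,\Delta].$$
Both $(t_i-s_i)^2$ and $t_i^3-s_i^3$ are $\cO(\rho^3|z_i|)$. So $T[\Delta,\Delta]$ and $U[u]-U[Z]$ are $\cO(\rho^3\sqrt p)$, and so is $L\Delta$. By \eqref{bessel}, $T[a,Z]=\cO(\rho)$, whence $a^TT[Z,W]=W^TT[a,Z]=\cO(\rho^3\sqrt p)$. We arrive at
$$a^T\Delta=Y+\cO(\rho^3\sqrt p),\qquad Y=a^T\bigl(V+LZ-T[Z,V]-\tfrac16U[Z]\bigr).$$
The first two terms of $Y$ have mean zero. Since $\E\xi_i^3=w_i'$, fixed vectors $v,v'$ satisfy
$$\bigl|\E\{(v^TZ)(v'^TZ)^2\}\bigr|=\Bigl|\sum_iw_i'(z_i^Tv)(z_i^Tv')^2\Bigr|\le\rho|v||v'|^2 .$$
With the Cauchy--Schwarz inequality and $\sum_iw_i|z_i|^4\le\rho^2p$, this yields
\begin{align*}
|\E\,a^TU[Z]|&\le\rho\sum_iw_i|a^Tz_i||z_i|^3\le\rho^3\sqrt p,\\
2|\E\,a^TT[Z,V]|&=\Bigl|\sum_iw_i'\,\E\{(Z^TT[a]z_i)s_i^2\}\Bigr|
\le\rho\sum_iw_i|T[a]z_i||z_i|^2\le\rho^2\sqrt p\,\|T[a]\|_F\le\rho^3\sqrt p.
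\end{align*}
Thus $|\E Y|\le\rho^3\sqrt p$. The moment bounds for $Z$ and $V$ hold without restriction to $G$, so $\|Y\|_2\le C$. Both $|\E(Y1_{G^c})|$ and $|\E(a^TZ1_G)|=|\E(a^TZ1_{G^c})|$ are therefore at most $C\Pr(G^c)^{1/2}\le C\rho^3$. This proves \eqref{bias}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Fix a unit vector $a$, and put $\tau=a^T\theta$ and $X=a^Tu$. As estimators of $\tau$, FC has error $X$ and \eqref{est} has error $(X-\lambda\tau)/(1+\lambda)$. The difference of the squared errors is
\begin{equation}\label{diff}
X^2-\Bigl(\frac{X-\lambda\tau}{1+\lambda}\Bigr)^2=\frac\lambda{(1+\lambda)^2}\bigl\{(2+\lambda)X^2+2\tau X-\lambda\tau^2\bigr\}.
\end{equation}
Since $\E(a^TZ)^2=1$, Lemma \ref{lem1} and \eqref{dir} give $\E(X^21_G)\ge1-C\rho$. By \eqref{bias}, $|\tau\E(X1_G)|\le C\rho^3\sqrt{pq}$. On $G^c$ we only use
$$(2+\lambda)X^2+2\tau X\ge-\tau^2/2\ge-q/2,$$
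which holds however large $X$ is. The assumption $\varepsilon\le1$ implies $\rho^3\sqrt{pq}\le1$, so $q\Pr(G^c)\le Cq\rho^6\le C\rho^3\sqrt{pq}$. Altogether,
$$\E\{(2+\lambda)X^2+2\tau X\}\ge(2+\lambda)(1-\varepsilon)$$
if the constant in $\varepsilon$ is large enough. The expectation of \eqref{diff} is $a^TI(\beta)^{1/2}\{\bM(0)-\bM(\lambda)\}I(\beta)^{1/2}a$, and $a$ was arbitrary. This proves \eqref{main}.

Choose $c\le1/128$ so small that \eqref{cond} implies $\varepsilon\le0.01$. For $0<\lambda\le4.5/N$, \eqref{kappa} gives $\lambda\tau^2\le4.5\kappa<1.98\le(2+\lambda)(1-\varepsilon)$. Hence $\bM(0)-\bM(\lambda)$ is positive definite, which is the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
\textit{Step 1: notation.} Let $Q=I(\beta)^{-1/2}\bB I(\beta)^{-1/2}$, with $\bB$ the matrix in the risk, and let $|v|_Q^2=v^TQv$. Then $\bI\succeq Q\succeq0$, $\tr Q=r\le p$, $\|Q\|_F^2\le r$, $|Qv|\le|v|_Q$ and $|\theta|_Q^2=q_B$. In case (b), $Q=\bI$. In both cases $\rho^2\le\delta\le\rho$. Put
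$$\sigma^2=r+q_B,\qquad\mu=r/\sigma^2,\qquad\mathcal E=\mu(\rho r+\delta\sqrt{q_B}),\qquad\psi=\theta+u,\qquad\psi_0=\theta+Z.$$
The standardized tuned estimate is $(1-\nu)\psi$, where $\nu=\hat\lambda/(1+\hat\lambda)=r/D\in(0,1]$ and
$$D=r+|\psi|_Q^2\,\frac r{\tr(QH^{-1})}\ \text{ in case (a)},\qquad D=p+\psi^TH\psi\ \text{ in case (b)}.$$
The difference of the risks is $\E\Gamma$, where
$$\Gamma=|u|_Q^2-|u-\nu\psi|_Q^2=2\nu\,\theta^TQu+2\nu|u|_Q^2-\nu^2|\psi|_Q^2 .$$
Let $D_0=r+|\psi_0|_Q^2$, $\nu_0=r/D_0$ and $\bar D=\E D_0=2r+q_B$. Define $\Gamma_0$ like $\Gamma$, with $(\nu_0,Z,\psi_0)$ in place of $(\nu,u,\psi)$. As $\sigma^2\le\bar D\le2\sigma^2$, it suffices to prove
\begin{equation}\label{goal}
\E\Gamma\ge\E\Gamma_0-C\mathcal E\qquad\text{and}\qquad\E\Gamma_0\ge r(r-4)/\bar D-C\mathcal E .
\end{equation}

\textit{Step 2: expansion of the shrinkage factor.} Apply Lemma \ref{lem1} and \eqref{dir} along $Q\theta$ and along the eigenvectors of $Q$. This gives
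$$|Z|_Q=\cO(\sqrt r),\quad|\Delta|_Q=\cO(\rho\sqrt r),\quad\theta^TQZ=\cO(\sqrt{q_B}),\quad\theta^TQ\Delta=\cO(\rho\sqrt{q_B}).$$
Hence $|u|_Q^2-|Z|_Q^2=\cO(\rho r)$ and $|\psi|_Q^2-|\psi_0|_Q^2=\cO(\rho\sqrt r\sigma)$. Lemma \ref{lem1} also gives $D_0-\bar D=\cO(\sigma)$.

Let $a=Q\theta/\sqrt{q_B}$, or $a=0$ if $q_B=0$, so that $|a|\le1$. For every $v$ we have $\sqrt{q_B}\le|\theta+v|_Q+|a^Tv|$, and therefore
$$\sigma^2\le2\bigl(r+|\theta+v|_Q^2\bigr)\bigl(1+(a^Tv)^2\bigr).$$
With $v=Z$ we get $\|1/D_0\|_k\le C_k\sigma^{-2}$. On $G$, $D\ge\frac34(r+|\psi|_Q^2)$, so $v=u$ gives $1/D=\cO(\sigma^{-2})$. Thus $\nu$ and $\nu_0$ are $\cO(\mu)$.

We claim that
\begin{equation}\label{DD}
D-D_0=J+\cO(\rho\sqrt r\sigma+\delta\sigma^2),
\end{equation}
where $J=0$ in case (a) and $J=Z^TT[\theta,\theta]$ in case (b). In case (a), summing \eqref{Hinv} over the eigenvectors of $Q$, weighted by the eigenvalues, gives $\tr(QH^{-1})=r-\tr(QT[u])+\cO(\rho^2r)$. By \eqref{frob}, $v\mapsto\tr(QT[v])$ is a fixed linear functional of norm at most $\rho\sqrt r$. So $\tr(QH^{-1})=r+\cO(\rho\sqrt r)$. This trace is at least $3r/4$ on $G$, so $r/\tr(QH^{-1})=1+\cO(\delta)$, and \eqref{DD} follows. In case (b), \eqref{di} and \eqref{dir} give $w_id_i=w_i's_i+\cO(w_i\rho^2)$. Therefore
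$$\psi^T(H-\bI)\psi=\sum_iw_id_i\eta_i^2+\sum_iw_id_i(2\eta_it_i+t_i^2)=J+\cO(\rho^2q)+\cO(\rho\sqrt{pq}+\rho p),$$
which again proves \eqref{DD}.

By \eqref{frob}, $\|J\|_k\le C_k\rho\sigma^2$. Hence $D-D_0=\cO(\rho\sigma^2)$ and $\nu-\nu_0=\cO(\rho\mu)$. Now use
$$\frac1D-\frac1{D_0}=-\frac{D-D_0}{D_0^2}+\frac{(D-D_0)^2}{DD_0^2},\qquad
\frac1{D_0}=\frac1{\bar D}+\cO(\sigma^{-3}),\qquad\frac1{D_0^2}=\frac1{\bar D^2}+\cO(\sigma^{-5}).$$
Together with \eqref{DD} these give
\begin{equation}\label{nu}
\nu-\nu_0=-\frac{rJ}{\bar D^2}+\cO\bigl(\mu(\rho\sqrt r/\sigma+\delta)\bigr),\qquad
\nu=\frac r{\bar D}+\cO\bigl(\mu(\rho+1/\sigma)\bigr).
\end{equation}

\textit{Step 3: the first inequality in \eqref{goal}.} The last two terms of $\Gamma$ differ from those of $\Gamma_0$ by $\cO(\mu\rho r)$. For the first term write $\nu\theta^TQu-\nu_0\theta^TQZ=(\nu-\nu_0)\theta^TQZ+\nu\theta^TQ\Delta$ and insert \eqref{nu}. The result is
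$$\Gamma=\Gamma_1+\frac{2r}{\bar D}\,\theta^TQ\Delta+\cO(\mathcal E),\qquad\Gamma_1=\Gamma_0-\frac{2r}{\bar D^2}\,J\,\theta^TQZ .$$
By \eqref{bias}, the middle term contributes at most $C\mu\rho^3\sqrt{pq_B}\le C\mathcal E$ in absolute value to $\E(\Gamma1_G)$. On the whole sample space $\|\Gamma_1\|_2\le C\mu(r+\sqrt{q_B})$. Since $\Pr(G^c)^{1/2}\le C\rho^2$, we get $|\E(\Gamma_11_{G^c})|\le C\mathcal E$. Moreover $\E\Gamma_1\ge\E\Gamma_0$. This is trivial in case (a), and in case (b)
$$\E(J\,\theta^TZ)=\sum_iw_i'\eta_i^3\le0$$
because $\eta w'(\eta)\le0$. So $\E(\Gamma1_G)\ge\E\Gamma_0-C\mathcal E$.

For every outcome, $u-\nu\psi=(1-\nu)u-\nu\theta$, and convexity gives $\Gamma\ge-q_B$. The assumption $\varepsilon'\le1$ implies $q_B\le r^2/\delta^2$, and hence $\sigma^2\le2\rho^{-8}$. Lemma \ref{lem1} with $k=17$ then gives $q_B\Pr(G^c)\le C\rho/\sigma^2\le C\mathcal E$. This proves the first inequality.

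\textit{Step 4: the second inequality in \eqref{goal}.} Let $\Phi(v)=r+|\theta+v|_Q^2$ and
$$f_i(x)=\frac{z_i^TQ(\theta+v)}{\Phi(v)}\quad\text{at}\quad v=Z+(x-\xi_i)z_i .$$
The function $f_i$ does not depend on $\xi_i$. Averaging over the two values of $\xi_i$ gives
$$\E\{\xi_if_i(\xi_i)\}=w_i\,\E\int_{-\pi_i}^{1-\pi_i}f_i'(x)\,dx .$$
Differentiation yields
$$f_i'(x)=\frac{|z_i|_Q^2}{\Phi(v)}-\frac{2\{z_i^TQ(\theta+v)\}^2}{\Phi(v)^2},\qquad|f_i''(x)|\le\frac{14|z_i|_Q^3}{\Phi(v)^{3/2}} .$$
The function $\sqrt\Phi$ is $1$-Lipschitz and at least $1$. For $|x-\xi_i|\le1$ it follows that $|f_i'(x)-f_i'(\xi_i)|\le C\rho|z_i|_Q^2/D_0$. Also $\sum_iw_i|z_i|_Q^2=r$ and
$$\sum_iw_if_i'(\xi_i)=\frac r{D_0}-\frac{2|Q\psi_0|^2}{D_0^2}\ge\frac{r-2}{D_0}.$$
Since $\Gamma_0\ge2r\sum_i\xi_if_i(\xi_i)-r^2/D_0$, we conclude that
$$\E\Gamma_0\ge r(r-4)\,\E(1/D_0)-C\rho r^2/\sigma^2.$$
As $r\ge4$, Jensen's inequality $\E(1/D_0)\ge1/\bar D$ completes the proof.
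\end{proof}

\begin{proof}[Proof of Proposition \ref{pr1}]
In a group of size $n$ with $Y$ events and fixed log-odds $\eta$, FC gives $\tilde\eta=\log\{(Y+\frac12)/(n-Y+\frac12)\}$. As $n\to\infty$,
\begin{equation}\label{logit}
n\operatorname{Var}\tilde\eta\to\frac1{w(\eta)},\qquad n^2(\E\tilde\eta-\eta)\to b(\eta)=\frac{2\sinh\eta+\sinh2\eta}{12}.
\end{equation}
Expansions of this estimator are classical \cite{GZ}, and we give a short argument. Write $\pi=\pi(\eta)$. The variance follows from Taylor's formula, because $|\tilde\eta|\le\log(2n+1)$ and $Y/n$ leaves a fixed neighborhood of $\pi$ with exponentially small probability. For the bias, the harmonic numbers $\mathcal H_j=\int_0^1(1-x^j)/(1-x)\,dx$ satisfy
$$\E\mathcal H_Y=\int_0^\pi\frac{1-(1-x)^n}x\,dx=\mathcal H_n+\log\pi+O\bigl((1-\pi)^n\bigr).$$
With Euler's constant $\gamma$, $\mathcal H_j=\gamma+\log(j+\frac12)+\frac1{24}(j+\frac12)^{-2}+O((j+1)^{-3})$. Hence
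$$\E\log(Y+\tfrac12)=\mathcal H_n-\gamma+\log\pi-\frac1{24n^2\pi^2}+o(n^{-2}).$$
Subtracting the same expression for $n-Y$ proves \eqref{logit}. Numerically, $b(1)=0.498\ldots$, $b(2)=2.878\ldots$, $1/w(1)=5.086\ldots$ and $1/w(2)=9.524\ldots$.

For a vector $a$ put $\tau=a^T\beta$ and $X=a^T(\tb-\beta)$. By \eqref{diff}, the gain from shrinkage has the sign of
\begin{equation}\label{sign}
2(\E X^2+\tau\E X)+\lambda(\E X^2-\tau^2).
\end{equation}
Shrinkage fails if both brackets are negative. With group sizes $n_k$ we have $\rho^2=\max_k\{n_kw(\beta_k)\}^{-1}$ and $q=\sum_kn_k\beta_k^2w(\beta_k)$, from which the statements about $\rho$ and $q$ follow.

(i) Let $a_k=3$ in the groups with log-odds $1$ and $a_k=-1$ in the others. Then $\tau=50n$, and by independence of the groups
$$\E X^2\to50\Bigl\{\frac9{w(1)}+\frac1{w(2)}\Bigr\}<2800,\qquad\tau\E X\to2500\{3b(1)-b(2)\}<-3400.$$
Both brackets are eventually negative.

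(ii) Let $a=(1,-30n)^T$. Then $\tau=1-30n$, $n\E X^2\to2/w(1)<11$ and $n\tau\E X\to-30b(1)<-14$. Both brackets are again eventually negative.

(iii) With $a=1$ and $\lambda=v/N$, expression \eqref{sign} multiplied by $N$ tends to $(2-v\kappa)/w(\beta)<0$.

(iv) The quantities $\rho$ and $q$ do not depend on $h$, and they satisfy \eqref{cond} for large $n$. Fix such an $n$, large enough that the MSE $m_n$ of $\tilde\eta$ at $\eta=1$ is below one. Let $m(\lambda)$ be the true MSE of the ridge estimate of $\eta=1$ from one group of size $n$. Then $m(\lambda)\to1$ as $\lambda\to\infty$. Also $m(\lambda)\to\infty$ as $\lambda\to0$, because the outcome with only events has positive probability. So $\{\lambda:m(\lambda)\le m_n\}$ lies in some interval $[\lambda_1,\lambda_2]\subset(0,\infty)$. The ridge problem splits into one problem for $\beta_1$ with penalty $\lambda$ and one for $h\beta_2$ with penalty $\lambda/h^2$. If $h^2<\lambda_1/\lambda_2$, these two values cannot both lie in $[\lambda_1,\lambda_2]$.
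\end{proof}

\end{document}
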